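\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf A Short Stability Proof for Optimal Policies of\\ Control Lyapunov Function Guided Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control Lyapunov function guided reinforcement learning (CLF-RL) builds its rewards from a CLF and from the CLF decrease condition. Olkin, Compton, and Ames proved that, given a quadratically bounded CLF with an exponentially stabilizing feedback, a continuous time optimal policy is locally exponentially stabilizing if its closed loop is locally Lipschitz. This paper gives a simpler proof of that theorem, with all of its conclusions and constants. The proof rests on one differential inequality along optimal trajectories, which shows that the value function plus a multiple of the CLF decays exponentially. Exponential stability follows at once, on the whole domain and without the Lipschitz hypothesis. That hypothesis is used only for the quadratic lower bound on the value function, the state estimate derived from it, and compactness of a sublevel set. The two discrete time theorems of the same authors are recovered from one lemma, under their original hypotheses.
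\end{abstract}

\section{Introduction}
Reinforcement learning (RL) produces capable controllers for legged robots, but a high discounted reward does not by itself certify stability. CLF-RL \cite{li} addresses this through the reward. Starting from a control Lyapunov function (CLF) $V$, it charges the policy for the size of $V$ and, with a weight $\rho$, for any failure of $V$ to decay at a prescribed rate.

Olkin, Compton, and Ames \cite{olkin} analyzed the associated optimal control problem. Their main result \cite[Thm.~1]{olkin} is local exponential stability in continuous time, assuming that an optimal policy exists and has a locally Lipschitz closed loop. Their proof, the only one we know of, takes the value function $J^*$ as the Lyapunov function. It shows that $J^*$ is positive definite, bounds it from above, obtains its decay from the Hamilton--Jacobi--Bellman (HJB) equation, and proves asymptotic stability with class-$\mathcal{K}$ functions. The resulting invariant neighborhood then supports a quadratic lower bound on $J^*$, which gives the exponential rate. Most of this effort goes into showing that a small value of $J^*$ forces a small state.

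The literature on discounted control suggests a way around this step. Gaitsgory, Gr\"une, and Thatcher \cite{ggt} obtain stability when the stage cost dominates a large enough multiple of the value function, and this is also the mechanism in \cite{olkin}. Grimm et al.\ \cite{grimm} instead add a storage function to the value function, an idea carried over to discounted discrete time problems in \cite{postoyan}; see also \cite{debrusse}. Closest to our setting, Westenbroek et al.\ \cite{westenbroek} use the sum of a CLF and a scaled value function for a discrete time cost that contains the signed increment of the CLF. We borrow this device. Our observation is that the one-sided penalty of CLF-RL, which \cite{olkin} discards as a nonnegative term, makes $\rho V$ such a storage function. The sum $J^*+\rho V$ inherits its lower bound from $V$, so stability requires no lower bound on $J^*$.

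The purpose of this paper is to turn that observation into a short and complete proof. We begin in continuous time, where one lemma gives an explicit exponential bound on the whole domain, assuming only a quadratically bounded CLF with its feedback and the existence of an optimal policy. Under the Lipschitz hypothesis, one scalar estimate and Fatou's lemma supply the remaining assertions of \cite[Thm.~1]{olkin}. The HJB equation, the positive definiteness lemma, and the asymptotic stability lemma are not needed. Neither are differentiability and continuity of $J^*$ in the state, both of which the original argument uses. We retain three elementary computations from \cite{olkin} and prove them again: comparing $J^*$ with the cost of the CLF feedback, using this to dominate $J^*$ by the stage cost, and limiting how fast a Lipschitz flow can approach the origin. For completeness, we close with the two discrete time theorems.

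\section{Preliminaries}
We use the setting and notation of \cite{olkin}. The region $\X\subset\mathbb{R}^n$ contains the origin in its interior, inputs lie in $\U\subset\mathbb{R}^m$, and a policy is a map $\pi:\X\to\U$. We write $[s]_+=\max\{s,0\}$, and $\bar B_r$ for the closed ball of radius $r$ about the origin.

\subsection{Continuous Time}
The system is
\begin{equation*}
    \dot x=f(x)+g(x)u,
\end{equation*}
with $f(0)=0$ and $0\in\operatorname{int}\U$. As the infinite horizon cost presupposes, an admissible policy generates a flow on $\X$. This means that its trajectories $x^\pi(t)$ are locally absolutely continuous solutions lying in $\X$ for all $t\ge0$, and that each tail of a trajectory is the trajectory of its own starting point. As usual, a CLF $V$ is continuously differentiable, and
\begin{equation*}
    \dot V(x,u):=\nabla V(x)^T(f(x)+g(x)u).
\end{equation*}

\subsection{Discrete Time}
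The system is $x_{k+1}=F(x_k,u_k)$ with $F:\X\times\U\to\X$, and $\Delta V(x,u):=V(F(x,u))-V(x)$.

\section{Continuous Time Stability}

\begin{assumption}\label{as:clf}
There are a CLF $V$, an admissible policy $\mu$, and constants $c_1,c_2,\alpha>0$ such that, on $\X$,
\begin{equation*}
    c_1\|x\|^2\le V(x)\le c_2\|x\|^2,\quad \dot V(x,\mu(x))\le-\alpha V(x).
\end{equation*}
\end{assumption}

Fix $\beta,\rho,\gamma>0$ and $0<\lambda\le\alpha$. The CLF-RL stage cost and the cost of a policy are
\begin{align*}
    \ell(x,u)&:=\beta V(x)+\rho[\dot V(x,u)+\lambda V(x)]_+,\\
    J_\pi(x_0)&:=\int_0^\infty e^{-\gamma t}\ell\big(x^\pi(t),\pi(x^\pi(t))\big)\,dt.
\end{align*}
The value function $J^*$ is the infimum of $J_\pi$ over admissible policies.

\begin{assumption}\label{as:opt}
Some admissible policy $\pi^*$ has $J_{\pi^*}=J^*$ on $\X$.
\end{assumption}

Let $f^*:=f+g\pi^*$, and let $x(t)$ be the trajectory of $\pi^*$ from $x_0$. We write $\dot J^*$ for the time derivative of $J^*(x(t))$, taken from the right at $t=0$. Finally, set
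\begin{equation*}
    S_d:=\{x\in\X:J^*(x)\le d\},\quad \Omega_c:=\{x\in\X:V(x)\le c\}.
\end{equation*}

\begin{theorem}\label{thm:ct}
Let Assumptions \ref{as:clf} and \ref{as:opt} hold.

\noindent(a) For all $x_0\in\X$ and $t\ge0$,
\begin{equation}\label{eq:global}
    \|x(t)\|\le\sqrt{\frac{c_2(\gamma+\lambda+\beta/\rho)}{c_1(\gamma+\lambda)}}\;e^{-\lambda t/2}\|x_0\|.
\end{equation}

\noindent(b) If $f^*$ is also locally Lipschitz, then there are $d,c,L>0$ such that $S_d$ is compact and forward invariant under $\pi^*$ and, on $\Omega_c$,
\begin{gather}
    \frac{\beta c_1}{\gamma+2L}\|x\|^2\le J^*(x)\le\frac{\beta c_2}{\gamma+\lambda}\|x\|^2,\label{eq:bounds}\\
    \dot J^*(x)\le-\lambda J^*(x).\label{eq:decay}
\end{gather}
Moreover, for all $x_0\in\Omega_c$ and $t\ge0$,
\begin{equation}\label{eq:local}
    \|x(t)\|\le\sqrt{\frac{c_2(\gamma+2L)}{c_1(\gamma+\lambda)}}\;e^{-\lambda t/2}\|x_0\|.
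\end{equation}
Any positive Lipschitz constant of $f^*$ on a ball $\bar B_r\subset\X$ can serve as $L$.
\end{theorem}

Part (b) is \cite[Thm.~1]{olkin}. Part (a) is the first step of our proof, and it already establishes exponential stability. One lemma serves for both. Put $\kappa:=\beta/(\gamma+\lambda)$.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:clf} and \ref{as:opt}, $0\le J^*\le\kappa V$ on $\X$. The function $t\mapsto J^*(x(t))$ is locally absolutely continuous, and along $x(t)$,
\begin{equation}\label{eq:key}
    \dot J^*+\lambda J^*+\rho[\dot V+\lambda V]_+\le0
\end{equation}
for almost every $t$. If $f^*$ is continuous, \eqref{eq:key} holds for every $t\ge0$.
\end{lemma}

\begin{proof}
Under $\mu$ the penalty vanishes and $V(x^\mu(t))\le e^{-\lambda t}V(x_0)$. Integrating gives $0\le J^*\le J_\mu\le\kappa V$.

Let $\ell^*(x):=\ell(x,\pi^*(x))$. The equality $J^*=J_{\pi^*}$ at the point $x(t)$ reads
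\begin{equation*}
    J^*(x(t))=e^{\gamma t}\int_t^\infty e^{-\gamma s}\ell^*(x(s))\,ds.
\end{equation*}
The right side is locally absolutely continuous, and differentiating it gives $\dot J^*=\gamma J^*-\ell^*$ almost everywhere. If $f^*$ is continuous, then so is $\ell^*=\beta V+\rho[\nabla V^Tf^*+\lambda V]_+$, and the identity holds everywhere. Substituting $\beta V\ge(\gamma+\lambda)J^*$ into it gives \eqref{eq:key}.
\end{proof}

The bracket in \eqref{eq:key} has two lower bounds, $[s]_+\ge s$ and $[s]_+\ge0$. We use the first for (a) and the second for (b).

\begin{proof}[Proof of Theorem \ref{thm:ct}]
(a) By \eqref{eq:key}, the function $W:=J^*+\rho V$ satisfies $\dot W\le-\lambda W$ almost everywhere along $x(t)$. Since $\rho V\le W\le(\kappa+\rho)V$,
\begin{equation*}
    \rho c_1\|x(t)\|^2\le e^{-\lambda t}W(x_0)\le(\kappa+\rho)c_2e^{-\lambda t}\|x_0\|^2,
\end{equation*}
which is \eqref{eq:global}.

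(b) By \eqref{eq:key}, inequality \eqref{eq:decay} holds on all of $\X$, so every $S_d$ is forward invariant.

Taking $x_0=0$ in (a) shows that $f^*(0)=0$. Hence $\|f^*(x)\|\le L\|x\|$ on a ball $\bar B_r\subset\X$ where $f^*$ has Lipschitz constant $L$. For any $x_0\in\X$, consider the locally Lipschitz function
\begin{equation*}
    m(t):=\min\{\|x(t)\|,r\}.
\end{equation*}
It satisfies $\dot m\ge-Lm$ at each $t>0$ where it is differentiable. Indeed, either $m(t)=r$ is a maximum and $\dot m=0$, or $|\dot m|\le\|\dot x\|\le Lm$. Thus $m(t)\ge e^{-Lt}m(0)$, and with $a:=\beta c_1/(\gamma+2L)$,
\begin{equation}\label{eq:lower}
    J^*(x_0)\ge\beta c_1\!\int_0^\infty\! e^{-\gamma t}m(t)^2dt\ge a\min\{\|x_0\|,r\}^2.
\end{equation}

Set $d:=ar^2/2$ and $c:=d/\kappa$. Then $J^*\le\kappa V$ and \eqref{eq:lower} give $\Omega_c\subset S_d\subset\bar B_r$, and they give \eqref{eq:bounds} on $\bar B_r$. For $x_0\in S_d$, invariance and \eqref{eq:decay} yield
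\begin{equation*}
    a\|x(t)\|^2\le J^*(x(t))\le\kappa c_2e^{-\lambda t}\|x_0\|^2,
\end{equation*}
which is \eqref{eq:local}.

It remains to see that the bounded set $S_d$ is closed. Let $y_j\in S_d$ converge to $y\in\bar B_r$. As $f^*$ is locally Lipschitz, the trajectories from $y_j$ converge at each time to the trajectory from $y$. Since $\ell^*$ is continuous and nonnegative, Fatou's lemma gives $J^*(y)\le\liminf_jJ^*(y_j)\le d$.
\end{proof}

The bound \eqref{eq:global} is \eqref{eq:local} with $2L$ replaced by $\lambda+\beta/\rho$, so it can be evaluated before the optimal control problem is solved. This is useful because $L$ can be hard to obtain. The cart-pole example of \cite{olkin}, for instance, reports no state bound because $L$ is not computed.

A scalar example shows that (a) covers systems that (b) does not. Take $\dot x=u$, $\U=[-1,1]$, $\X=(-1,1)$, $V(x)=x^2$, and $\mu(x)=-x$, so that $\alpha=2$. Every trajectory satisfies $|x(t)|\ge[|x_0|-t]_+$. The policy $-\operatorname{sgn}x$, with $\operatorname{sgn}0=0$, attains equality and pays no penalty, because $\dot V=-2|x|\le-\lambda V$. It is therefore optimal, and (a) applies. However,
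\begin{equation*}
    J^*(x_0)\le\beta\int_0^{|x_0|}(|x_0|-t)^2dt=\frac{\beta}{3}|x_0|^3,
\end{equation*}
so the lower bound in \eqref{eq:bounds} fails near the origin for every $L$. Hence no optimal closed loop of this system is locally Lipschitz, and that hypothesis cannot be deleted from (b).

\section{Discrete Time Stability}
In discrete time the first stage cost already bounds $J^*$ from below, and the proofs in \cite{olkin} are correspondingly short. We claim no new mechanism here. We run their argument once for both cost functions, with a truncation like that in \eqref{eq:lower}.

Fix $\delta\in(0,1)$. For a stage cost $\ell\ge0$, let
\begin{equation*}
    J_\pi(x_0):=\sum_{k=0}^\infty\delta^k\ell(x_k^\pi,\pi(x_k^\pi)),
\end{equation*}
and define $J^*$, $S_d$, and $\Omega_c$ as before.

\begin{assumption}\label{as:dclf}
There are a function $V$, a policy $\mu$, and constants $c_1,c_2>0$ and $\alpha\in(0,1]$ such that, on $\X$,
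\begin{equation*}
    c_1\|x\|^2\le V(x)\le c_2\|x\|^2,\quad \Delta V(x,\mu(x))\le-\alpha V(x).
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:dopt}
For the stage cost in question, some policy $\pi^*$ has $J_{\pi^*}=J^*$ on $\X$.
\end{assumption}

Write $F^*(x):=F(x,\pi^*(x))$, let $x_k$ be the iterates of $F^*$, and fix $0<\lambda\le\alpha$.

\begin{lemma}\label{lem:dt}
Let Assumptions \ref{as:dclf} and \ref{as:dopt} hold. Suppose that, for some $0<a\le b$ and $\bar c\in(0,\infty]$,
\begin{align*}
    \ell(x,u)&\ge a\min\{V(x),\bar c\}&&\text{on }\X\times\U,\\
    \ell(x,\mu(x))&\le bV(x)&&\text{on }\Omega_{\bar c}.
\end{align*}
Put $K:=b/(1-\delta(1-\lambda))$ and $q:=(1-a/K)/\delta$, and assume $q<1$. Then there are $c,d>0$ such that $S_d$ is forward invariant, $\Omega_c\subset S_d$, and, for $x,x_0\in S_d$ and $k\ge0$,
\begin{equation}\label{eq:dt}
\begin{gathered}
    ac_1\|x\|^2\le J^*(x)\le Kc_2\|x\|^2,\\
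    J^*(F^*(x))\le qJ^*(x),\\
    \|x_k\|\le\sqrt{Kc_2/(ac_1)}\;q^{k/2}\|x_0\|.
\end{gathered}
\end{equation}
If $J^*$ is continuous, then $S_d$ is also compact.
\end{lemma}

\begin{proof}
Under $\mu$ we have $V(x^\mu_k)\le(1-\lambda)^kV(x_0)$, so summing gives $J^*\le KV$ on $\Omega_{\bar c}$. The first stage cost gives $J^*\ge a\min\{V,\bar c\}$ on $\X$. Choose $\bar B_r\subset\X$, then $0<d<a\min\{\bar c,c_1r^2\}$, and set $c:=d/K$. Since $K\ge a$, we have $c<\bar c$. Hence
\begin{equation*}
    \Omega_c\subset S_d\subset\Omega_{\bar c}\cap\bar B_r,\qquad aV\le J^*\le KV\ \text{ on }S_d.
\end{equation*}
For $x\in S_d$, splitting off the first term of $J_{\pi^*}(x)$ gives
\begin{equation*}
    \delta J^*(F^*(x))\le J^*(x)-aV(x)\le(1-a/K)J^*(x).
\end{equation*}
So $S_d$ is forward invariant, and iterating proves \eqref{eq:dt}. If $J^*$ is continuous, $S_d$ is a closed subset of $\bar B_r$.
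\end{proof}

\subsection{Nominal Formulation}
The nominal stage cost is $\ell=\beta V+\rho[\Delta V+\lambda V]_+$.

\begin{theorem}[{\cite[Thm.~2]{olkin}}]
Let Assumptions \ref{as:dclf} and \ref{as:dopt} hold, and let $J^*$ be continuous. Then there are $c,d>0$ such that $S_d$ is compact, forward invariant, and contains $\Omega_c$, and \eqref{eq:dt} holds on $S_d$ with
\begin{equation*}
    a=\beta,\qquad K=\frac{\beta}{1-\delta(1-\lambda)},\qquad q=1-\lambda.
\end{equation*}
\end{theorem}

\begin{proof}
The penalty is nonnegative and vanishes under $\mu$. Apply Lemma \ref{lem:dt} with $a=b=\beta$ and $\bar c=\infty$.
\end{proof}

\subsection{Practical Formulation}
For $\sigma,\sigma_{\dot V}>0$ and $w_u\ge0$, the training rewards considered in \cite{olkin} correspond to the stage cost
\begin{equation*}
    \ell=\phi(V)+\rho\min\left\{\frac{[\Delta V+\lambda V]_+}{\sigma_{\dot V}},1\right\}+w_u\|u\|^2,
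\end{equation*}
where $\phi(s):=\beta(1-e^{-s/\sigma^2})$.

\begin{assumption}\label{as:reg}
For some $\bar c>0$ and $c_{reg}\ge0$, the bound $w_u\|\mu(x)\|^2\le c_{reg}V(x)$ holds on $\Omega_{\bar c}$.
\end{assumption}

Put $\zeta_+:=\beta/\sigma^2$ and $\zeta_-:=\zeta_+e^{-\bar c/\sigma^2}$.

\begin{theorem}[{\cite[Thm.~3]{olkin}}]
Let Assumptions \ref{as:dclf}, \ref{as:dopt}, and \ref{as:reg} hold, and set
\begin{equation*}
    a=\zeta_-,\qquad K=\frac{\zeta_++c_{reg}}{1-\delta(1-\lambda)},\qquad q=\frac{1-\zeta_-/K}{\delta}.
\end{equation*}
If $q<1$, then \eqref{eq:dt} holds on $\Omega_c$ for some $c>0$. In particular, the origin is a locally exponentially stable fixed point of $F^*$.
\end{theorem}

\begin{proof}
The function $\phi$ is increasing, $\phi(0)=0$, and $\zeta_-\le\phi'\le\zeta_+$ on $[0,\bar c]$. Therefore $\ell\ge\zeta_-\min\{V,\bar c\}$. The penalty vanishes under $\mu$, so $\ell(x,\mu(x))\le(\zeta_++c_{reg})V(x)$ on $\Omega_{\bar c}$. Apply Lemma \ref{lem:dt} with $b=\zeta_++c_{reg}$.
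\end{proof}

Assumption \ref{as:dopt} is implicit in the original statement, which refers to the optimal closed loop $F^*$.

\section{Conclusion and Future Work}
Keeping the CLF penalty in the estimates shortens the continuous time stability analysis of CLF-RL. Given a quadratically bounded CLF with its feedback and an optimal policy, inequality \eqref{eq:key} makes $J^*+\rho V$ a Lyapunov function and yields an exponential bound that depends only on the design constants. When the optimal closed loop is locally Lipschitz, the same inequality, the truncated estimate \eqref{eq:lower}, and Fatou's lemma give the full theorem of \cite{olkin}.

These results concern exact optimal policies of deterministic systems near an equilibrium, and they assume that such policies exist. Stochastic policies and hybrid periodic orbits, both raised in \cite{olkin}, are not treated. Because Lemma \ref{lem:key} works along single trajectories and never differentiates $J^*$ in the state, it may be a useful starting point for those problems.

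\end{document}
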